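# The Finite-Sample Price of Unbiased ML Augmentation in Balanced Experiments

Claude

*Autonomous unpublished manuscript*

Consider an experiment with covariates $z$ in a fixed Euclidean space, a treatment $w\in\{-1,1\}$, and an outcome $y$. Write

$$\psi=wy,\qquad \beta=E\psi,\qquad \Sigma^b=\operatorname{Var}(\psi),\qquad \mu(z)=E[y\mid z].$$

**Assumption 1 (Balanced experiment).** The $n\ge 50$ observations are independent draws from some $P\in\mathcal P$. The class $\mathcal P$ contains all laws under which $w$ is a fair coin independent of $z$ and $Ey^2<\infty$.

The pre-specified regression of $y$ on $w$ estimates $\beta$, half the average treatment effect, by $\hat\beta^b=n^{-1}\sum_i\psi_i$. Its variance is $\Sigma^b/n$. Ludwig, Mullainathan and Spiess (2019) add a cross-fitted prediction $\hat f(z)$ as a regressor. When $\hat f$ converges to $f$, their conditions give the coefficient on $w$ the asymptotic variance

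$$\Sigma_f=\Sigma^b-\gamma^2Ef^2,\qquad \gamma=E[fy]/Ef^2 .$$

Their "cheap lunch" bounds the asymptotic cost of this regressor in testing by one degree of freedom. We ask what the gain in precision costs, in observations, if the bound must hold at the actual sample size and for every distribution.

The *price* $c_n$ of an estimator $\tilde\beta$ is the smallest $c\ge0$ such that

$$E_P(\tilde\beta-\beta)^2\le\Big(1+\frac cn\Big)\frac{\Sigma^b}{n}\qquad\text{for all }P\in\mathcal P,$$

and is infinite if there is no such $c$. An estimator with price $c<n$ is never less precise than the baseline with $c$ fewer observations. A sequence of estimators *matches $f$ at $P$* if $\limsup_n nE_P(\tilde\beta-\beta)^2\le\Sigma_f$.

Fix a function $f$ and a law of $z$ with $0<Ef^2<\infty$. Let $C(f)$ be the infimum of $\limsup_n c_n$ over sequences that are unbiased on $\mathcal P$ and match $f$ at every $P$ with this law of $z$. Proposition 5 shows that

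$$\frac{\kappa(f)}4\le C(f)\le 12\,\kappa(f),\qquad\text{where}\quad \kappa(f)=\sup_{t>0}\frac{t^2\,E[f^2;\,|f|\ge t]}{(Ef^2)^2}.$$

The price is therefore finite exactly when $f$ has a weak fourth moment. It is never below $1/e$, and for the indicator of a subgroup with population share $q$ it is exactly $1/(eq)$. The upper bounds also hold when $f$ is learned on a pilot sample, and the bound on the price does not require the learner to converge.

Asymptotic guarantees that adjustment does no harm are due to Lin (2013) and Cohen and Fogarty (2024), among others. Lavenberg and Welch (1981) give the finite-sample cost of estimating an adjustment coefficient for Gaussian data. The closest recent work computes the exact variance of cross-fitted prediction-powered means (Mani et al., 2025), the exact variance of an unbiased leave-one-out ridge adjustment (Abadie et al., 2025), and second-order risks of regression estimators (Kelley and Wager, 2026). These papers evaluate particular estimators. Here we optimize over all unbiased estimators and assume only a finite outcome variance. Counting the cost in observations follows the deficiency of Hodges and Lehmann (1970).

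Throughout, let

$$S=\sum_{i=1}^n(\psi_i-\beta),\qquad \mathcal E_P=n^2E_P(\tilde\beta-\beta)^2-n\Sigma^b,$$

so that a price of at most $c$ means $\mathcal E_P\le c\,\Sigma^b$ for all $P$. The lower bound needs slightly less than unbiasedness. Call a sequence *nearly unbiased* if, for some $\delta>0$ and all large $n$,

$$|E_P\tilde\beta-\beta|\le n^{-1-\delta}\sqrt{\Sigma^b/n}\qquad\text{for all }P\in\mathcal P .$$

We first compare such an estimator with the oracle that knows $\mu$. The oracle attains the efficiency bound $\Sigma^b-E\mu^2$ (Hahn, 1998).

**Proposition 1 (Distance to the oracle).** Under Assumption 1, let $\tilde\beta$ be nearly unbiased with bounded $c_n$, along any infinite set of sample sizes. Let $P=P_n\in\mathcal P$ satisfy $E_Py^2=O(n)$ and $E_P[y^2;|y|>Bn]\to0$ for a constant $B>0$. With $U_P=n\tilde\beta-\sum_i w_i(y_i-\mu_P(z_i))$,

$$\frac{\mathcal E_P}n=(1+o(1))\frac{E_PU_P^2}{n}-E_P\mu_P^2+o(1).$$

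*Proof.* Drop the subscript $P$. The map $\Pi s=s-Es-wE[ws\mid z]$ is an orthogonal projection in $L^2(P)$. Put $s^*=\Pi\psi=\psi-\beta-w\mu$. Then $n(\tilde\beta-\beta)=U+\sum_is_i^*$ and $E(s^*)^2=\Sigma^b-E\mu^2$, so

$$\mathcal E=EU^2+2E\Big[U\sum_is_i^*\Big]-nE\mu^2. \tag{1}$$

Since $c_n$ is bounded, $\|U\|_2=O(\sqrt{n\Sigma^b})=O(n)$.

Let $s=\Pi(\psi1\{|y|\le Bn\})$. Then $|s|\le3Bn$, $Es^2=O(n)$ and $\|s-s^*\|_2\to0$. For $|t|\le1/(6B)$ the law $P_t=(1+ts/n)P$ belongs to $\mathcal P$, because $Es=0$ and $E[ws\mid z]=0$. Its value of $\Sigma^b$ is $O(n)$. The sum subtracted in $U$ has expectation $n\beta(P_t)$ under $P_t$. Near unbiasedness therefore gives, uniformly in such $t$,

$$E_{P_t}U=E\Big[U\prod_i(1+ts_i/n)\Big]=:\sum_{k=0}^nb_kt^k=O(n^{-\delta}).$$

Products of the $s_i$ over distinct index sets are orthogonal. By Cauchy–Schwarz,

$$|b_k|\le\|U\|_2\,(Es^2/n)^{k/2}/\sqrt{k!}\,.$$

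Set $\tau=n^{-\delta/2}$ and fix an integer $J\ge1+2/\delta$. On $[-\tau,\tau]$, the terms of degree above $J$ sum to $O(n\tau^{J+1})=O(n^{-\delta})$. Hence $\sum_{k\le J}b_kt^k=O(n^{-\delta})$ on this interval. All norms on polynomials of degree at most $J$ are equivalent, so $b_1\tau=O(n^{-\delta})$. Consequently

$$E\Big[U\sum_is_i\Big]=nb_1=o(n).$$

Replacing $s$ by $s^*$ changes this expectation by at most $\|U\|_2\sqrt n\,\|s-s^*\|_2=o(1)(EU^2+n)$. Substitution in (1) proves the claim. ∎

The next step adds rare outliers that remove some or all of the predictable variation. Most or a fixed fraction of samples contain no outlier, and on these the estimator cannot detect the change. The contamination is in the spirit of Bahadur and Savage (1956), and the comparison of two risks in that of Brown and Low (1996).

**Proposition 2 (Lower bound).** Under Assumption 1, let $\tilde\beta$ be nearly unbiased. Suppose it matches $\mu_0=\mu_{P_0}$ at a single $P_0\in\mathcal P$ with $\mu_0\not\equiv0$. Then, with moments taken under $P_0$,

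$$\liminf_n c_n\ge\max\left\{\frac{\kappa(\mu_0)}4,\ \frac{\|\mu_0\|_2^2}{e\,\|\mu_0\|_1^2}\right\}.$$

*Proof.* We may pass to a subsequence with $c_n\to c<\infty$. Proposition 1 at $P_0$ gives $E_{P_0}U_{P_0}^2=o(n)$.

Fix $\lambda>0$ and a nonzero $h(z)\in L^2(P_0)$. Put $p=\lambda/n$ and $P=(1-p)P_0+pQ$. Under $Q$, the covariate has density $|h|/\|h\|_1$ relative to its law under $P_0$, the treatment is an independent fair coin, and $y=-\operatorname{sign}(h(z))\|h\|_1/p$. Then $P\in\mathcal P$, and

$$\Sigma^b(P)\le E_Py^2\le E_{P_0}y^2+\frac{n\|h\|_1^2}{\lambda},\qquad \mu_P=\frac{(1-p)\mu_0-h}{1-p+p|h|/\|h\|_1}.$$

Proposition 1 applies to $P$ with any $B>\|h\|_1/\lambda$. By dominated convergence, $\mu_P\to\mu_0-h$ in $L^2(P_0)$ and $E_P\mu_P^2\to\|\mu_0-h\|_2^2$.

We have $P^{\otimes n}\ge(1-p)^nP_0^{\otimes n}$ and $U_P=U_{P_0}+\sum_iw_i(\mu_P-\mu_0)(z_i)$. Thus

$$\frac{E_PU_P^2}n\ge(1-p)^n\frac{E_{P_0}U_P^2}n\longrightarrow e^{-\lambda}\|h\|_2^2. \tag{2}$$

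Dividing $\mathcal E_P\le c_n\Sigma^b(P)$ by $n$ and taking limits yields

$$\frac{c\,\|h\|_1^2}{\lambda}\ge e^{-\lambda}\|h\|_2^2-\|\mu_0-h\|_2^2. \tag{3}$$

The choice $h=\mu_0$, $\lambda=1$ gives the second bound.

For the first bound, (3) is homogeneous in $(\mu_0,h)$, so take $\|\mu_0\|_2=1$. Let $t>0$ have $T=E[\mu_0^2;|\mu_0|\ge t]>0$, and choose

$$h=\mu_01\{|\mu_0|\ge t\}/T,\qquad\lambda=T/2 .$$

The right side of (3) is $1-(1-e^{-\lambda})/T\ge1/2$, and $\|h\|_1\le1/t$. Hence $c\ge t^2T/4$. Take the supremum over $t$. ∎

For the upper bounds, the learner is trained on a vanishing share of the sample. These observations still enter $\hat\beta^b$.

**Assumption 2 (Pilot).** The function $\hat f$ is an arbitrary measurable output of the first $r=\lceil n^{3/4}\rceil$ observations. Write $\hat\beta_0$ and $\hat\sigma_0^2$ for the mean and unbiased sample variance of $\psi$ in this pilot.

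**Assumption 3 (Limit of the learner).** At the fixed law $P$ under consideration, $E(\hat f(z)-f(z))^2\to0$ for an independent draw $z$, and $0<Ef^2<\infty$.

Assumption 3 is used only to establish matching. Both constructions are unbiased because the adjustment of a unit does not use its own treatment or outcome, as in Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018) and Spiess (2025).

The first construction adapts the recursive residuals of Brown, Durbin and Evans (1975) by ordering units according to $|\hat f|$. A unit with an extreme prediction is never used to adjust a less extreme one. Fix a budget $\bar\kappa>0$, and let $i,j$ range over the last $N=n-r$ observations.

a. *Trim.* Let $g$ be $\hat f$ rounded to the nearest multiple of $n^{-1/2}$. Call a nonzero value frequent if at least nine of the $g(z_j)$ equal it. Let $J_M$ contain those $j$ whose value is frequent and satisfies $|g(z_j)|\le M$. Put $T_M(t)=\sum_{j\in J_M}g(z_j)^21\{|g(z_j)|\ge t\}$. Select the largest $J_M$ for which

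$$Nt^2T_M(t)\le\bar\kappa\,T_M(0)^2\qquad\text{for all }t>0. \tag{4}$$

Set $g_j=g(z_j)$ on this set and $g_j=0$ elsewhere. If the set is empty, report $\hat\beta^b$.

b. *Order.* Let $F=\sum_jg_j^2$. Let $t_1$ be the smallest number with $\sum_jg_j^21\{|g_j|\le t_1\}\ge F/2$, and let $t_2<\dots<t_K$ be the larger values of $|g_j|$. Block 1 consists of the units with $|g_j|\le t_1$, and block $k\ge2$ of those with $|g_j|=t_k$. Let $F_k$ be the sum of $g_j^2$ over the first $k$ blocks, with $F_0=0$.

c. *Adjust.* For $j$ in block $k$ and $i\ne j$ in block $l$, put $A_{ji}=g_jg_i\,\omega_{kl}$, where

$$\omega_{kl}=\frac1{\sqrt{F_{k-1}F_k}}\ \ (l<k),\qquad \omega_{kk}=\frac1{F_k+\sqrt{F_{k-1}F_k}},\qquad\omega_{kl}=0\ \ (l>k).$$

If $g_i=g_j\ne0$ and this value occurs $\nu$ times, multiply $A_{ji}$ by $\nu/(\nu-1)$. Set $A_{jj}=0$ and

$$\tilde\beta^{\rm ord}=\hat\beta^b-\frac1n\sum_jw_j\sum_iA_{ji}\,(y_i-w_i\hat\beta_0).$$

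**Proposition 3 (Ordered adjustment).** Under Assumptions 1 and 2:

1. $\tilde\beta^{\rm ord}$ is unbiased and has $c_n\le12\bar\kappa$, for every $n\ge50$ and every learner.
2. If Assumption 3 holds at $P$, it matches $f$ at $P$ provided that either $\bar\kappa>\kappa(f)$ is fixed, or $\bar\kappa\to\infty$ with $\bar\kappa=o(n)$.

*Proof.* We first bound $R_i=\sum_j(A_{ji}^2+|A_{ij}A_{ji}|)$. For $i$ in block $l$, the contributions of later blocks telescope. Within the block, $A$ is symmetric and $\nu/(\nu-1)\le9/8$. This gives

$$R_i\le g_i^2\Big[\frac1{F_l}-\frac1F+\frac94\,\omega_{ll}^2(F_l-F_{l-1})\Big].$$

By the choice of $t_1$, both $F_1\ge F/2$ and $T_M(t_1)>F/2$. So (4) gives $t_1^2\le2\bar\kappa F/N$, and in block 1 we obtain $R_i\le 11t_1^2/(2F)\le11\bar\kappa/N$. For $l\ge2$ we have $\omega_{ll}^2\le1/(4F_{l-1}F_l)$, whence

$$R_i\le t_l^2\Big(\frac1{F_{l-1}}-\frac1F\Big)=\frac{t_l^2\,T_M(t_l)}{F_{l-1}F}\le\frac{2\bar\kappa}N .$$

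Thus $R_i\le11\bar\kappa/N$ for all $i$. In particular $A$ is bounded, and the expectations below exist.

Now condition on the pilot and on all values $g(z_j)$, and write $E'$ for this conditional expectation. The matrix $A$ is then fixed, the last $N$ observations are independent, and each $w_j$ is a fair coin. Write

$$u_i=y_i-w_i\hat\beta_0,\quad m_i=E'u_i=E'y_i,\quad\sigma_i^2=E'u_i^2,\quad a_j=\sum_iA_{ji}u_i,\quad W=\sum_jw_ja_j.$$

Since $a_j$ does not involve observation $j$, we have $E'W=0$, which proves unbiasedness. For the same reason $E'[WS]=m^\top Am$ and, for $i\neq j$,

$$E'[w_ia_iw_ja_j]=A_{ij}A_{ji}\,E'[w_iu_i]\,E'[w_ju_j]\le|A_{ij}A_{ji}|\,\frac{\sigma_i^2+\sigma_j^2}2 .$$

Also $E'a_j^2\le(Am)_j^2+\sum_iA_{ji}^2\sigma_i^2$. Therefore

$$E'[W^2-2WS]\le\|Am\|^2-2m^\top Am+\sum_i\sigma_i^2R_i. \tag{5}$$

Let $G_k$ be the sum of $g_im_i$ over the first $k$ blocks, and let $G=G_K$. Put $\zeta_k=G_k/\sqrt{F_k}$ and $\zeta_0=0$. The number $m_i$ depends on $i$ only through $g(z_i)$, so the factors $\nu/(\nu-1)$ exactly replace the missing diagonal in $Am$. For $j$ in block $k$ this gives

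$$(Am)_j=g_j\theta_k,\qquad\theta_k=\frac{\zeta_{k-1}+\zeta_k}{\sqrt{F_{k-1}}+\sqrt{F_k}} .$$

The contribution of block $k$ to $\|Am\|^2-2m^\top Am$ is

$$\theta_k^2(F_k-F_{k-1})-2\theta_k\big(\zeta_k\sqrt{F_k}-\zeta_{k-1}\sqrt{F_{k-1}}\big)=\zeta_{k-1}^2-\zeta_k^2 .$$

These contributions sum to $-G^2/F$. Finally, $E\sigma_i^2=E(\psi_i-\hat\beta_0)^2=(1+1/r)\Sigma^b$ and $r\ge11$. Taking expectations in (5), with $0/0=0$,

$$\mathcal E_P\le-E[G^2/F]+12\bar\kappa\,\Sigma^b. \tag{6}$$

This proves the first part.

For the second part, $G^2/F\ge2\gamma G-\gamma^2F$. By exchangeability, the right side has expectation $N\,E[2\gamma g_ny_n-\gamma^2g_n^2]$. By (6), it suffices that $g_n-f(z_n)\to0$ in $L^2$. Since $g_n$ equals either $g(z_n)$ or zero, Assumption 3 reduces this to $P(g_n\ne g(z_n))\to0$.

Fix a large continuity point $M$ of the law of $|f|$. At most $16M\sqrt n=o(N)$ units have a nonzero, infrequent value in $[-M,M]$. Assumption 3 and the law of large numbers then give

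$$T_M(t)/N\overset{p}{\to}E[f^2;\,t\le|f|\le M]$$

at $t=0$ and at every continuity point $t$. Because $T_M$ is decreasing, arbitrarily fine finite grids of such points give

$$\sup_tt^2T_M(t)/N\le\kappa(f)(Ef^2)^2+o_p(1).$$

If $\bar\kappa>\kappa(f)$ and $M$ is large enough, (4) thus holds with probability tending to one. If $\bar\kappa\to\infty$, the same follows from $t^2T_M(t)\le M^2T_M(0)$. When (4) holds, the selected set contains $J_M$. Hence $\limsup_nP(g_n\ne g(z_n))\le P(|f|>M)$, and we let $M\to\infty$. ∎

The second construction attains the constant $1/e$. It adjusts a unit only when no other unit is an outlier. Take $L,q_0>0$, either fixed or given by $L^2=1/q_0=\sqrt{\log n}$, and write $\Lambda=L^2/q_0$. Now let $g$ be $\hat f$ clipped to $[-L,L]$, and put

$$x=wg(z),\qquad I=[\hat\beta_0-\sqrt n\,\hat\sigma_0,\ \hat\beta_0+\sqrt n\,\hat\sigma_0],\qquad v=x(\psi^I-\hat\beta_0),$$

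where $\psi^I$ is the point of $I$ nearest to $\psi$. From observations $r+1,\dots,2r$, compute the means $\bar v$ and $\overline{x^2}$ and the unbiased sample variance $\hat V$ of $v$. Set

$$\rho=\sqrt{\frac{10\hat V\log n}r}+\frac{24L\sqrt n\,\hat\sigma_0\log n}{r-1},\qquad \hat q=\max\{q_0,\ \overline{x^2}+L^2n^{-1/4}\},$$

and $\hat\gamma=\operatorname{sign}(\bar v)(|\bar v|-\rho)_+/\hat q$. With $i,j$ now ranging over the last $N=n-2r$ observations, define

$$W=\sum_jx_j\prod_{i\ne j}1\{\psi_i\in I\},\qquad\tilde\beta^{\rm scr}=\hat\beta^b-\frac{\hat\gamma W}n .$$

**Proposition 4 (Screened adjustment).** Under Assumptions 1 and 2:

1. $\tilde\beta^{\rm scr}$ is unbiased and has $c_n\le(1+o(1))\Lambda/e$, uniformly over learners.
2. If Assumption 3 holds at $P$, it matches $f$ at $P$ provided that either $L,q_0$ are fixed with $|f|\le L$ and $Ef^2\ge q_0$, or $L^2=1/q_0=\sqrt{\log n}$.

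*Proof.* Let $E'$ and $\operatorname{Var}'$ condition on the first $2r$ observations. For a new observation, put $p=E'1\{\psi\notin I\}$, $q=E'x^2$, $\theta=E'[x\psi]$ and $d=|\psi-\psi^I|$. Since $E'x=0$, we have $E'W=0$, which proves unbiasedness. Direct expansion gives

$$\begin{aligned}E'[WS]&=N(1-p)^{N-1}\theta,\\ E'W^2&=N(1-p)^{N-1}q+N(N-1)(1-p)^{N-2}\big(E'[x;\psi\in I]\big)^2,\end{aligned} \tag{7}$$

where $|E'[x;\psi\in I]|\le Lp$. The variable $d$ vanishes with probability $1-p$ and is a 1-Lipschitz function of $\psi$. Consequently

$$|\theta-E'v|\le L\,E'd,\qquad(1-p)(E'd)^2\le p\operatorname{Var}'(d),\qquad\operatorname{Var}'(d)\le\Sigma^b. \tag{8}$$

For $a\in\{1,3/2\}$ let $D_a=E'[a\hat\gamma^2W^2-2\hat\gamma WS]$. Then $\mathcal E_P=ED_1$; the other value of $a$ is needed in Remark 1. Put $p_n=6\log n/n$, and consider the event

$$\mathcal A=\{|\bar v-E'v|\le\rho,\ \ q\le\hat q,\ \ p\le p_n\}.$$

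On $\mathcal A$ we have $\hat\gamma E'v\ge\hat q\hat\gamma^2$. Since $\Lambda np_n^2\to0$, we also have $E'W^2\le(1+o(1))N(1-p)^{N-1}\hat q$. Using (8) and then maximizing over $|\hat\gamma|$,

$$\begin{aligned}D_a&\le N(1-p)^{N-1}\big[-(2-a-o(1))\hat q\hat\gamma^2+2L|\hat\gamma|E'd\big]\\&\le\frac{(1+o(1))\Lambda}{2-a}\,Np(1-p)^{N-1}\operatorname{Var}'(d)\qquad\text{on }\mathcal A .\end{aligned} \tag{9}$$

The $o(1)$ terms depend only on $n,L,q_0$.

To treat $\mathcal A^c$ we use Theorem 4 of Maurer and Pontil (2009). For $r\ge2$ iid variables in $[0,1]$ with unbiased sample variance $\hat V$, it states that the population mean exceeds the sample mean by more than

$$\sqrt{\frac{2\hat V\log(2/\eta)}r}+\frac{7\log(2/\eta)}{3(r-1)}$$

with probability at most $\eta$. Condition on the pilot, so that $|v|\le L\sqrt n\hat\sigma_0$. Apply this bound to rescaled versions of $\pm v$ with $\eta=2n^{-5}$, and apply Hoeffding's inequality to $x^2$. For large $n$, the first two conditions in $\mathcal A$ fail with probability at most $5n^{-5}$. If the third fails, then $(1-p)^{N-2}\le n^{-5}$.

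We always have $L|\hat\gamma|\le\Lambda\sqrt n\hat\sigma_0$ and $|\theta|\le L\sqrt{\Sigma^b}$. So (7) gives $D_a\le(1-p)^{N-2}(3\Lambda^2n^3\hat\sigma_0^2+\Sigma^b)$. As $E\hat\sigma_0^2=\Sigma^b$, for large $n$

$$E[D_a;\mathcal A^c]\le5n^{-5}(3\Lambda^2n^3+1)\Sigma^b\le\Sigma^b/n. \tag{10}$$

The first part follows from (8)–(10) and $Np(1-p)^{N-1}\le(1-1/N)^{N-1}\to1/e$.

For the second part fix $P$. The case $\Sigma^b=0$ is covered by the first part, so let $\Sigma^b>0$. The limits that follow are in probability. We have $\hat\beta_0\to\beta$ and $\hat\sigma_0^2\to\Sigma^b$, so the finite variance of $\psi$ gives $np\to0$. Since $g\to f$ in $L^2$, also $q\to Ef^2$, $\hat q\to Ef^2$ and $\theta\to E[fy]$.

By (8), $E'v-\theta\to0$. Since $E'v^2=O_p(L^2)$, both $\bar v-E'v$ and $\rho$ tend to zero. Hence $\hat\gamma\to\gamma$, and (7) gives $D_1/n\to-\gamma^2Ef^2$. Now $P(\mathcal A)\to1$, and $D_11_{\mathcal A}/n$ is bounded above by a constant, by (9). Fatou's lemma and (10) yield $\limsup_n\mathcal E_P/n\le-\gamma^2Ef^2$, which is matching. ∎

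The lower bound and the two constructions together answer the opening question.

**Proposition 5 (Price of an ML regressor).** Under Assumption 1, for every $f$ and law of $z$ with $0<Ef^2<\infty$,

$$\max\left\{\frac{\kappa(f)}4,\ \frac{\|f\|_2^2}{e\|f\|_1^2}\right\}\ \le\ C(f)\ \le\ \min\left\{12\kappa(f),\ \frac{\|f\|_\infty^2}{e\|f\|_2^2}\right\}.$$

The same bounds hold if nearly unbiased estimators are allowed. Moreover:

1. $C(f)<\infty$ if and only if $\sup_{t>0}t^4P(|f|\ge t)<\infty$.
2. $C(f)\ge1/e$. If $|f|$ equals one positive constant with probability $q$ and is zero otherwise, then $C(f)=1/(eq)$.
3. Any nearly unbiased sequence that attains the efficiency bound in mean squared error at every $P\in\mathcal P$ has $c_n\to\infty$. Conversely, for any positive $\bar c_n\to\infty$, some unbiased sequence does so with $c_n\le\bar c_n$.

*Proof.* For the lower bound, apply Proposition 2 to a law with $\mu_0=f$. For the upper bound, take $\hat f=f$. Use Proposition 3 with $\bar\kappa\downarrow\kappa(f)$, and Proposition 4 with $L=\|f\|_\infty$ and $q_0=Ef^2$, whenever these quantities are finite.

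The identity $E[f^2;|f|\ge t]=t^2P(|f|\ge t)+\int_t^\infty2sP(|f|\ge s)\,ds$ places $\kappa(f)(Ef^2)^2$ between the supremum in part 1 and twice that supremum. This proves part 1. Part 2 follows from $\|f\|_1\le\|f\|_2$ and the fact that both norm ratios equal $1/q$ in the stated case.

For part 3, apply Proposition 2 to subgroup indicators and let $q\downarrow0$. For the converse, Stone (1977) gives learners that converge to $\mu$ in mean square whenever $Ey^2<\infty$. Use one in Proposition 3 with $\bar\kappa=\min\{\bar c_n,\sqrt n\}/12$. If $\mu\not\equiv0$, matching $\mu$ is efficiency. If $\mu\equiv0$, efficiency follows from $c_n=o(n)$. ∎

Ludwig, Mullainathan and Spiess assume $Ef^4<\infty$ as a regularity condition. Since $\kappa(f)\le Ef^4/(Ef^2)^2$, that condition suffices for a bounded price, and part 1 shows that it is close to necessary. We have not determined $C(f)$ exactly outside the case in part 2.

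**Remark 1 (Sharpness of the bias exponent).** Proposition 2 fails if $n^{-1-\delta}$ is replaced by $12\log^2n/n$. Under Assumptions 1 and 2, some estimator has bias at most $(12\log^2n/n)\sqrt{\Sigma^b/n}$ on $\mathcal P$, has $c_n=O(\log^4n/n)$, and matches $f$ wherever Assumption 3 holds.

*Proof.* Use the screened estimator with $L^2=1/q_0=\sqrt{\log n}$, so that $\Lambda=\log n$. On the last $N$ observations, put

$$V=\max_i\psi_i+\min_i\psi_i-2\bar\psi,\qquad\epsilon=2\Lambda p_n=\frac{12\log^2n}n,\qquad\check\beta=\tilde\beta^{\rm scr}-\frac{\epsilon V}n .$$

Since $V^2\le\sum_i(\psi_i-\bar\psi)^2$, we have $EV^2\le n\Sigma^b$. This gives the bias bound and shows that matching is preserved. The inequality $2\epsilon\hat\gamma WV\le\hat\gamma^2W^2/2+2\epsilon^2V^2$ gives, for $\check\beta$,

$$\mathcal E_P\le ED_{3/2}+3\epsilon^2n\Sigma^b-2\epsilon(H-2\Sigma^b),\qquad H=\operatorname{Cov}\Big(\max_i\psi_i+\min_i\psi_i,\ S\Big).$$

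Let $\phi(t)=E[\max_i\psi_i+\min_i\psi_i\mid\psi_n=t]$, a nondecreasing function. Hold $I$ fixed. With probability $(1-p)^{N-1}$ the other $N-1$ values lie in $I$, and then $\max+\min$ has slope one in $t$ outside $I$. Thus, for $t>t'$,

$$\phi(t)-\phi(t')\ge(1-p)^{N-1}|d(t)-d(t')|,\qquad t-t'\ge|d(t)-d(t')|.$$

With an independent copy $\psi'$ of $\psi$,

$$H=\frac N2E[(\phi(\psi)-\phi(\psi'))(\psi-\psi')]\ge N(1-p)^{N-1}\operatorname{Var}'(d)\ge0.$$

By (9), $D_{3/2}\le(2+o(1))\Lambda p_nH\le2\epsilon H$ on $\mathcal A$ for large $n$. Together with (10), this gives $\mathcal E_P\le(3\epsilon^2n+4\epsilon+1/n)\Sigma^b$. ∎

**Remark 2 (Partial gains).** Suppose a nearly unbiased sequence obtains only a share $1-\varrho^2$ of the variance reduction $E\mu_0^2$ at $P_0$, where $0\le\varrho<1$. In the proof of Proposition 2 we then have $\limsup_nE_{P_0}U_{P_0}^2/n\le\varrho^2\|\mu_0\|_2^2$. Take $h=\mu_0$ and $\lambda=1$, and use the triangle inequality in (2). This gives

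$$\liminf_nc_n\ge(1-\varrho)^2\frac{\|\mu_0\|_2^2}{e\|\mu_0\|_1^2}.$$

Hence no nearly unbiased sequence with bounded price obtains even a fixed positive share of the available gain at every $P$.

**Remark 3 (Difference in means).** Suppose instead that exactly half the units are treated, and that $(z_i,y_i)$ are independent draws from $P(\cdot\mid w_i)$ with $P\in\mathcal P$. Then $\hat\beta^b$ is the treatment coefficient in a regression with an intercept. Define price and matching with its scaled variance $\Sigma^b-(Ey)^2$ in place of $\Sigma^b$, and center $f$ so that $Ef=0$. The lower bounds in Proposition 5 remain valid, and $C(f)\le192\,\kappa(f)$.

*Proof.* Functions in the range of $\Pi$ have mean zero in each arm, and $1+ts/n$ is the tilting density within each arm. The proof of Proposition 1 therefore applies with $\operatorname{Var}(\mu_P)$ in place of $E\mu_P^2$. For $\mu_0=f$, the right side of (3) becomes $e^{-\lambda}\operatorname{Var}(h)-\operatorname{Var}(f-h)$. This exceeds the original right side by $(1-e^{-\lambda})(Eh)^2\ge0$, so both lower bounds follow.

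For the upper bound, pair treated and control units at random, and order each pair by a fair coin. Give a pair the covariate $(z,z')$, the treatment of its first member, and the outcome $(y-y')/2$. For $n\ge100$ the pairs satisfy Assumption 1, with the same baseline estimator. Matching the regressor $f(z)-f(z')$ on pairs gives the required variance reduction $\operatorname{Cov}(f,y)^2/(nEf^2)$. Moreover,

$$E\big[(f(z)-f(z'))^2;\,|f(z)-f(z')|\ge t\big]\le8E[f^2;|f|\ge t/2],$$

so $\kappa(f(z)-f(z'))\le8\kappa(f)$. Apply Proposition 3 and count two observations per pair. Averaging over the pairing and the coins preserves unbiasedness and does not increase the variance. ∎
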